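# Accelerated Implicit Sparse Regularization in Momentum Gradient Descent: A Sharp Early Stopping Window and the Limit Set by Coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for noisy sparse recovery by momentum gradient descent (MGD) on diagonal networks of depth $N\ge3$ concern a one-step surrogate of the algorithm. They also need a learning rate that vanishes with the initialization scale $\alpha$, so they give no acceleration. We analyze the MGD iteration itself. With early stopping it attains minimax optimal sparse recovery, at learning rates independent of $\alpha$ and under an incoherence condition free of the signal's condition number. We locate both ends of the early stopping window: momentum $\mu$ multiplies each by $1-\mu$. For sparsity $\pi$ and coherence $\sigma$, tuned momentum lowers the iteration count from $\alpha^{-(2N-2)}$ to $\pi\sigma\,\alpha^{-(N-2)}+\alpha^{-(N-2)/2}$, up to logarithms. On sufficiently incoherent designs this is a quadratic speed-up over gradient descent, and no stable choice of constant parameters is faster by more than logarithmic factors. For even depths, the restriction that coherence places on momentum is necessary up to a factor depending only on $N$.

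## 1 Introduction

An overparameterized model has many solutions that fit the data, and the training algorithm decides which one is returned. Sparse regression with diagonal linear networks is a setting in which this choice can be analyzed in detail. Small initialization favors sparse predictors (Woodworth et al., 2020). As the initialization vanishes, gradient flow learns in separate stages (Pesme & Flammarion, 2023; Berthier & Pillaud-Vivien, 2026), and the limiting path has oracle properties when stopped early (Osher et al., 2016; Declèves et al., 2026).

For discrete gradient descent (GD) on noisy data, the guarantees depend on the depth. For $N=2$, Vaškevičius et al. (2019) and Zhao et al. (2022) obtain the minimax rate under restricted isometry. For $N>2$, Li et al. (2021) obtain it under incoherence. They require a learning rate of order $\alpha^N$ and a coherence of order $1/(\pi d)$, where $d$ is the ratio of the largest to the smallest nonzero signal magnitude.

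Less is known about MGD (Polyak, 1964). Papazov et al. (2024) and Lyu et al. (2025) describe the interpolator selected by momentum flows at depth two, and Wang et al. (2023) study the effect of depth. The closest work is Anonymous (2027), which extends the theorem of Li et al. (2021) to momentum. Its analysis applies to a one-step recursion derived from the modified loss of Ghosh et al. (2023) by a Gauss–Newton approximation. Its learning rate is at most of order $\alpha^N(1-\mu)^3$, so the guaranteed running time grows as $\mu\to1$. This leaves the following question.

> **How much momentum can MGD use without losing implicit sparsity, and how much time does it save?**

Our contributions are as follows.

- We prove coordinatewise recovery for the exact MGD iterates (Theorem 1). The learning rate need not depend on $\alpha$, the coherence condition does not involve $d$, and all constants are absolute.
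- We bound both endpoints of the early stopping window from above and below (Theorem 2).
- We show that momentum accelerates sparse recovery, by up to a square root, and prove a lower bound that matches this square root (Theorem 3).
- For even depths, we show that recovery can fail once the momentum exceeds our range by a constant factor (Theorem 4).

The proofs use a modified energy, an idea due to Neishtadt (1984) and Benettin & Giorgilli (1994). Muehlebach & Jordan (2021) applied it to momentum methods; see also arXiv:2612.10227. We need such an energy to control a forced trajectory from a degenerate saddle all the way to a minimum, for interacting coordinates of very different sizes.

## 2 Preliminaries

**High-dimensional Sparse Regression.** We observe $y=X\theta^*+\xi$ with $X\in\mathbb R^{n\times p}$. The signal $\theta^*$ has support $S$ of size $\pi\ge1$ and arbitrary signs. Put $G=X^\top X/n$ and $z=X^\top\xi/n$, and assume $G_{ii}=1$.

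**Definition 1.** The coherence and the cumulative coherence on the support are
$$\sigma=\max_{i\ne j}|G_{ij}|,\qquad \delta=\max_{1\le i\le p}\sum_{j\in S\setminus\{i\}}|G_{ij}|.$$

Thus $\delta\le\pi\sigma$. Also, $\delta$ is at most $\sqrt\pi$ times the restricted isometry constant of order $\pi+1$.

**Notation.** The subscripts max and min denote the largest and smallest magnitudes on $S$, and $d=\theta^*_{\max}/\theta^*_{\min}$. The letter $C$ and the symbols $\lesssim$ and $O(\cdot)$ refer to absolute constants unless stated otherwise.

For $\delta\le1/2$, let $\hat\theta$ be least squares restricted to $S$, so that $\hat\theta_S=\theta^*_S+G_{SS}^{-1}z_S$ and $\hat\theta_{S^c}=0$. Put $r=X^\top(y-X\hat\theta)/n$ and $\nu=\|r\|_\infty$. Then $r_S=0$, and a Neumann series gives
$$\nu\le2\|z\|_\infty,\qquad|\hat\theta_i-\theta_i^*|\le|z_i|+2\delta\|z_S\|_\infty\le2\|z\|_\infty\quad(i\in S).\tag{1}$$

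**Diagonal Linear Network.** For an integer $N\ge3$, the predictor is $\theta=u^N-v^N$, with entrywise powers. The loss is $\mathcal L(u,v)=\frac1{2n}\|X\theta-y\|_2^2$.

**Momentum Gradient Descent.** MGD on $\mathcal L$ has learning rate $\eta>0$ and momentum $\mu\in[0,1)$, and starts at rest from $u_0=v_0=\alpha\mathbf 1$. Let $g_k=X^\top(y-X\theta_k)/n$. Each of the $2p$ weights obeys
$$x_{k+1}=x_k+\mu(x_k-x_{k-1})+\eta Nx_k^{N-1}f_k,\qquad x_{-1}=x_0=\alpha.\tag{MGD}$$
The *force* $f_k$ is $g_{k,i}$ for the weight $u_i$ and $-g_{k,i}$ for the weight $v_i$.

Fix any $\Theta\ge\theta^*_{\max}+\|z\|_\infty$ and define
$$\beta=1-\mu,\qquad s=N\sqrt\eta\,\Theta^{1-1/N},\qquad\kappa=\min\{1,\beta/s\},$$
$$Q=\Big(\frac{\Theta}{\alpha^N}\Big)^{1-2/N},\qquad L=\log\frac\Theta{\alpha^N},\qquad A=\frac{1-\mu}{N(N-2)\,\eta\,\alpha^{N-2}}=\frac N{N-2}\cdot\frac{\beta Q\Theta}{s^2}.$$
Here $s$ is a dimensionless step size and $\kappa$ is a damping ratio. The ratio $s^2/\beta^2$ is a rescaling of the parameter $\eta/(1-\mu)^2$ of Papazov et al. (2024). A coordinate of size $w$ will be learned at about iteration $A/w$.

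## 3 Main Results

### 3.1 Modified Energy

Acceleration requires $\beta\ll s^2$. In that range the discretization error of the usual energy exceeds the energy removed by damping. We therefore use a more accurate energy. After rescaling, one undamped step for a single weight is the map
$$\Phi_s(a,q)=\Big(a+\frac sN\big(q-sF(a)\big),\ q-sF(a)\Big),\qquad F(a)=a^{N-1}(a^N-1).$$
Let $H_0=\frac12q^2+\frac12(a^N-1)^2$ and $P_R=\{(a,q)\in\mathbb C^2:|a|\le1+R/N,\ |q|\le R\}$.

**Lemma 1.** *There is an absolute $c_0>0$ such that, for $0<s\le c_0$, some real polynomial $H_s(a,q)$ satisfies on $P_6$*
$$|H_s-H_0|\le Cs\,(|q|^2+|F|^2),\qquad|\partial_qH_s-q|\le Cs\,(|q|+|F|),$$
$$|H_s\circ\Phi_s-H_s|\le C\mathrm e^{-c_0/s}(|q|^2+|F|^2).$$

Estimates of this kind appear in Muehlebach & Jordan (2021). Appendix A gives a proof with constants independent of $N$, using the finite-difference and maximum-modulus argument of Gelfreich & Vieiro (2024).

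### 3.2 Convergence of MGD

**Theorem 1.** *There is an absolute $c>0$ with the following property. Let $\epsilon\in(0,\Theta]$ and $\omega\in(0,\frac12]$, and assume*
$$s\log(\mathrm e/\beta)\le c,\tag{C1}$$
$$\delta\le c\min\{\omega,\kappa\},\tag{C2}$$
$$(1+p\sigma)\alpha^N\le c\,\omega^4\kappa\epsilon,\qquad L\le c\,\omega^2\min\big\{(\epsilon/\alpha^N)^{1-2/N},\ \kappa^2Q\big\}.\tag{C3}$$
*Then for every $k\le K:=\lfloor(1-\omega)A/\max\{\nu,\epsilon\}\rfloor$, all weights of MGD are positive, and:*

*(a) $|\theta_{k,i}|\le(4/\omega)^3\alpha^N$ whenever $k|\hat\theta_i|\le(1-\omega)A$, and in particular for all $i\notin S$;*

*(b) $\|\theta_k-\hat\theta\|_\infty\le5A/k$;*

*(c) $\|\theta_k-\hat\theta\|_\infty\le\epsilon$ if $k\hat\theta_{\min}\ge(1+\omega)A$.*

Condition (C3) holds for all sufficiently small $\alpha$. The proof is in Appendices B and C.

**Corollary 1.** *Assume (C1)–(C3) with $\omega=\frac12$, and let $\zeta=\max\{2\|z\|_\infty,\epsilon\}$. For $k\le A/(2\zeta)$,*
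$$|\theta_{k,i}-\theta^*_i|\le\begin{cases}21\,\zeta&\text{if }i\in S\text{ and }k\ge A/(4\zeta),\\ |z_i|+2\delta\|z_S\|_\infty+\epsilon&\text{if }i\in S,\ \theta^*_{\min}\ge5\zeta\text{ and }k\ge2A/\theta^*_{\min},\\ 512\,\alpha^N&\text{if }i\notin S.\end{cases}$$

Suppose the noise entries are independent and sub-Gaussian with variance proxy $\varsigma^2$. Take $\epsilon=4\varsigma\sqrt{\log(2p)/n}$ and $\alpha^N\le\epsilon/\sqrt p$. With probability at least $1-1/(2p)$ we have $\zeta=\epsilon$. Every $k\in[A/(4\epsilon),A/(2\epsilon)]$ then satisfies $\|\theta_k-\theta^*\|_2^2\lesssim\pi\varsigma^2\log(2p)/n$. This is the minimax rate when $\log(p/\pi)\asymp\log p$.

**Remark 1. (How the conditions compare with earlier work.)** The table compares Theorem 1 with Theorems 2 and 5 of Anonymous (2027), for $\theta^*_{\max}=1$ and $\Theta\asymp1$. We read their initialization condition as a minimum of its terms, as in Li et al. (2021).

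| | Anonymous (2027) | This paper |
|---|---|---|
| Iteration analyzed | one-step surrogate | MGD |
| Learning rate | $\eta\lesssim\alpha^N(1-\mu)^3/N^2$ | $\eta\lesssim1/\big(N\log\frac{\mathrm e}{1-\mu}\big)^2$ |
| Coherence | $\pi\sigma\lesssim1/d$ | $\pi\sigma\lesssim\kappa$ |
| Error off the support | $\alpha^{N/4}$ | $\alpha^N$ |
| Iterations ($N,d$ fixed, up to logarithms) | $(1-\mu)^{-2}\alpha^{-(2N-2)}$ | $\pi\sigma\alpha^{-(N-2)}+\alpha^{-(N-2)/2}$ |

Their learning rates give $\kappa=1$, so in their range we need only $\pi\sigma\lesssim1$. In that range (C3) follows from $\alpha^N\lesssim\epsilon/\max\{1+p\sigma,L^3\}$, whereas they require $\alpha^N\le(\epsilon/(p+1))^4$.

### 3.3 Early Stopping Window Size

Earlier results describe an interval on which recovery is guaranteed. We also show that recovery fails just outside it.

**Theorem 2.** *In the setting of Theorem 1, suppose $\hat\theta_{\min}\ge4\nu$ and $(1+p\sigma)\epsilon\le c\,\omega\kappa\nu$. Put*
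$$K_{\rm low}=A/\hat\theta_{\min},\qquad K_{\rm up}=A/\nu.$$
*Then the inequality $\|\theta_k-\hat\theta\|_\infty\le\epsilon$*

- *fails for every $k\le(1-\omega)K_{\rm low}$;*
- *holds for every $k\in[(1+\omega)K_{\rm low},(1-\omega)K_{\rm up}]$;*
- *fails for some $k\in((1-\omega)K_{\rm up},(1+\omega)K_{\rm up}]$.*

**Remark 2. (How depth and momentum affect the window.)** The proof is in Appendix D. Fix $\eta$ and $\alpha$. Up to the factors $1\pm\omega$, momentum multiplies both endpoints by $1-\mu$, and one more layer multiplies both by $N(N-2)/((N^2-1)\alpha)$. Their ratio is $\hat\theta_{\min}/\nu$, which depends only on the data. This quantifies the shift and shortening described by Anonymous (2027).

### 3.4 Acceleration and Its Limit

**Theorem 3.** *(a) There are absolute constants $c_2,C_2$ with the following property. Choose $\eta$ and $\mu$ so that*
$$s=c_2/L,\qquad(1-\mu)/s=C_2\max\{\delta,\sqrt{L/Q}\}.$$
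*Suppose the last quantity is at most $1$ and (C3) holds with $\omega=\frac12$. (For $\delta\le1/C_2$, both hold for all small $\alpha$.) Then Corollary 1 applies, and its bounds are reached at an iteration*
$$k\lesssim\frac{\Theta}{\max\{\theta^*_{\min},\zeta\}}\;L\big(\delta Q+\sqrt{LQ}\big).$$

*(b) Let $\eta>0$ and $\mu\in[0,1)$ be arbitrary. If $\delta\le1$ and $(1+p\sigma)\alpha^N\le\Theta$, then $\|\theta_k\|_\infty\le\mathrm e\,\alpha^N$ for all*
$$k\le\max\Big\{\frac{(1-\mu)Q}{14s^2},\ \frac{\sqrt Q}{4s}\Big\}.$$

**Remark 3. (How much time momentum saves.)** The proof is in Appendix E. Take $\xi=0$ and $\Theta=\theta^*_{\max}$. At any $(u,v)$ representing $\theta^*$, the Hessian has a diagonal entry of at least $s^2/(4\eta)$. Linear stability needs all its eigenvalues to be at most $2(1+\mu)/\eta$, and so forces $s\le4$.

By part (b), GD with a stable learning rate needs $\Omega(Q)$ iterations, and MGD needs $\Omega(\sqrt Q)$. For bounded $d$, part (a) beats GD from the same initialization by a factor $\min\{1/\delta,\sqrt Q\}$, up to logarithms. It meets the lower bound, up to logarithms, when $\delta\lesssim Q^{-1/2}$.

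The term $\delta Q$ comes from the requirement $\delta\lesssim\kappa$. The next theorem shows that this requirement cannot be dropped.

**Theorem 4.** *Let $N\ge4$ be even, $\Theta=2$ and $\omega=\frac12$. There is $c_N\in(0,c]$ with the following property. Suppose (C1) and (C3) hold with $c_N$ in place of $c$ and $2$ in place of $1+p\sigma$. Suppose also that $\kappa\le c_N\delta_0$ for some $\delta_0\in(0,c_N]$. Then for every $\pi\ge2$ and every $k\le A/(2\epsilon)$, there is a noiseless problem with $p=\pi$, $\pi\sigma\le\delta_0$ and all $\theta_i^*\in[\frac14,2]$ for which*
$$\|\theta_k-\theta^*\|_\infty\ge\tfrac15.$$

**Remark 4. (How coherence limits momentum.)** The proof is in Appendix F. Two correlated coordinates that are learned almost simultaneously exchange energy of order $\delta$, while damping removes energy of order $\kappa$. If $\kappa\ll\delta$, one weight can be thrown back to zero. On this class, no stopping time up to $A/(2\epsilon)$ that is fixed in advance works for every problem.

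## 4 An Example

Take $N=3$, $p=n^2$, a Rademacher design, standard Gaussian noise, and $\theta^*=\mathbf 1_S$ with $\pi$ fixed. Set $\Theta=2$, $\alpha=1/n$ and $\epsilon=4\sqrt{\log(2p)/n}$. Then $Q\asymp n$ and $L\asymp\log n$. With high probability $\sigma$ and $\delta$ are $O(\sqrt{\log n/n})$, with constants depending on $\pi$.

Theorem 3(a) prescribes $\eta\asymp1/\log^2n$ and $1-\mu\asymp(n\log n)^{-1/2}$. Condition (C3) holds for large $n$, since $(1+p\sigma)\alpha^3=O(n^{-3/2}\sqrt{\log n})$ while $\kappa\epsilon\asymp\log n/n$. MGD therefore reaches the minimax rate in $O(\sqrt n\log^{3/2}n)$ iterations. From the same initialization, GD with $s\le4$ needs $\Omega(n)$ iterations.

## 5 Conclusions and Future Work

On deep diagonal networks, MGD keeps its implicit sparse regularization as long as the damping ratio dominates the cumulative coherence and the initialization is small. In this range momentum rescales the whole early stopping window by $1-\mu$, which yields up to a quadratic speed-up. It remains open whether momentum schedules or restarts can avoid the obstruction in Theorem 4, and whether the logarithm in (C1) is needed.

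## References

Anonymous. Implicit sparse regularization in momentum gradient descent: A shifted early stopping window induced by momentum and depth. Submission to ICLR, 2027.

arXiv:2612.10227. Heavy-ball acceleration beyond quadratics via Verlet energies. Preprint, 2026.

G. Benettin and A. Giorgilli. On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. *J. Stat. Phys.*, 74, 1994.

R. Berthier and L. Pillaud-Vivien. Incremental learning in mirror flows. arXiv:2606.23198, 2026.

A. Declèves, E. Boursier, and N. Flammarion. Statistical benefits of fine-tuning from pretrained initialization in diagonal linear networks. arXiv:2609.34756, 2026.

V. Gelfreich and A. Vieiro. On exponentially accurate approximation of a near the identity map by an autonomous flow. arXiv:2411.03188, 2024.

E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.

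A. Ghosh, H. Lyu, X. Zhang, and R. Wang. Implicit regularization in heavy-ball momentum accelerated stochastic gradient descent. *ICLR*, 2023.

J. Li, T. V. Nguyen, C. Hegde, and R. K. W. Wong. Implicit sparse regularization: The impact of depth and early stopping. *NeurIPS*, 2021.

B. Lyu, H. Wang, Z. Wang, and Z. Zhu. Effects of momentum in implicit bias of gradient flow for diagonal linear networks. *AAAI*, 2025.

V. K. Melnikov. On the stability of the center for time-periodic perturbations. *Trans. Moscow Math. Soc.*, 12, 1963.

M. Muehlebach and M. I. Jordan. Optimization with momentum: Dynamical, control-theoretic, and symplectic perspectives. *JMLR*, 22, 2021.

A. I. Neishtadt. The separation of motions in systems with rapidly rotating phase. *J. Appl. Math. Mech.*, 48, 1984.

S. Osher, F. Ruan, J. Xiong, Y. Yao, and W. Yin. Sparse recovery via differential inclusions. *Appl. Comput. Harmon. Anal.*, 41, 2016.

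H. Papazov, S. Pesme, and N. Flammarion. Leveraging continuous time to understand momentum when training diagonal linear networks. *AISTATS*, 2024.

S. Pesme and N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*, 2023.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 4, 1964.

T. Vaškevičius, V. Kanade, and P. Rebeschini. Implicit regularization for optimal sparse recovery. *NeurIPS*, 2019.

L. Wang, Z. Fu, Y. Zhou, and Z. Yan. The implicit regularization of momentum gradient descent in overparametrized models. *AAAI*, 2023.

B. Woodworth, S. Gunasekar, J. D. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry, and N. Srebro. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

P. Zhao, Y. Yang, and Q.-C. He. High-dimensional linear regression via implicit regularization. *Biometrika*, 109, 2022.

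# Appendix

## A The Proof of Lemma 1

**A formal invariant.** Let $\{f,g\}=N^{-1}(\partial_af\,\partial_qg-\partial_qf\,\partial_ag)$, $T=q^2/2$ and $V=(a^N-1)^2/2$. The associated derivations are $D_T=\{\cdot,T\}=(q/N)\partial_a$ and $D_V=\{\cdot,V\}=-F\partial_q$. On polynomials, the operator $Uf=f\circ\Phi_s$ equals $\mathrm e^{sD_V}\mathrm e^{sD_T}$, and both exponentials are finite sums.

The Baker–Campbell–Hausdorff formula gives the formal series
$$\log U=\sum_{j\ge0}s^{j+1}\{\cdot,Z_j\},\qquad Z_0=H_0.$$
For $j\ge1$, $Z_j$ is a real linear combination of polynomials obtained from $\{V,T\}=qF$ by applying $D_T$ and $D_V$ repeatedly. The formal series $Z=\sum s^jZ_j$ satisfies $(\log U)Z=s\{Z,Z\}=0$, so $UZ=Z$.

Let $J$ be the polynomial ideal generated by $q$ and $F$. Both derivations map every polynomial into $J$, so they preserve $J^2$. Hence $Z_j\in J^2$ for $j\ge1$, $UJ^2\subset J^2$, and $UH_0-H_0\in J^2$.

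**Size of the coefficients.** On $P_9$ we have $|F|\le C$. So there is an absolute $c'>0$ such that, for complex $|s|\le c'/(j+1)$, the first $j+1$ iterates of $\Phi_s$ map $P_8$ into $P_9$ and change $q$ and $Na$ by at most $1$.

For $f\in\{q,Na\}$, the polynomial $\{f,Z_j\}$ is the coefficient of $s^{j+1}$ in $\sum_{l=1}^{j+1}(-1)^{l+1}(U-I)^lf/l$. For such $s$, this sum is at most $2^{j+2}$ in modulus on $P_8$. Cauchy's estimate gives
$$|\partial_qZ_j|,\ N^{-1}|\partial_aZ_j|\le2^{j+2}\big((j+1)/c'\big)^{j+1}\quad\text{on }P_8.$$
For $j\ge1$, $Z_j$ vanishes where $a^N=1$ and $q=0$. Every point of the circle $|a|=1+8/N$ is within $12/N$ of an $N$th root of unity. Integrating along a segment and applying the maximum principle in $a$, we get $|Z_j|\le(C_*j)^j$ on $P_8$, with $C_*$ absolute. Enlarge $C_*$ so that $\Phi_s(P_7)\subset P_8$ for $|s|\le1/(2C_*)$.

**Truncation.** Let $Z^{(m)}=\sum_{j\le m}s^jZ_j$ and $s_m=1/(2C_*m)$. For $|s|\le s_m$, on $P_8$,
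$$|Z^{(m)}-H_0|\le C_*|s|\sum_{j\ge1}j2^{1-j}=4C_*|s|.$$
So $UZ^{(m)}-Z^{(m)}$ is bounded by $C$ on $P_7$ for these $s$. It is divisible by $s^{m+1}$, and Schwarz's lemma bounds it by $C(|s|/s_m)^{m+1}$.

Put $c_0=1/(2\mathrm eC_*)$, $m=\lfloor c_0/s\rfloor$ and $H_s=Z^{(m)}$. On $P_7$ we then have $|H_s-H_0|\le Cs$ and $|UH_s-H_s|\le C\mathrm e^{-c_0/s}$. Both differences belong to $J^2$.

**Division.** Let $\Psi\in J^2$ with $|\Psi|\le1$ on $P_7$. Write $\Psi=\Psi_0(a)+q\Psi_1(a)+q^2\Psi_2(a,q)$. Then $F^2$ divides $\Psi_0$ and $F$ divides $\Psi_1$. Since $|F|\ge1$ on the circle $|a|=1+7/N$, the maximum principle gives $|\Psi_0|\le|F|^2$ and $|\Psi_1|\le|F|$. Cauchy's estimates bound $\Psi_2$ and $\partial_q\Psi_2$ by $C$ on $P_6$.

Therefore $|\Psi|\le C(|q|^2+|F|^2)$ and $|\partial_q\Psi|\le C(|q|+|F|)$ on $P_6$. Applying this to the two differences, suitably rescaled, proves the lemma. ∎

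## B The Case of One Weight

Given $M\ge1$, call a weight *dormant* at time $k$ if $x_k>0$ and $x_k^{N-2}\le M\alpha^{N-2}$.

**Lemma 2.** *Suppose that for every $j<k$ the weight is dormant and $|f_j|\le\bar f$. If $\chi=M\bar f/(\beta A)$ is below a small absolute constant, then $x_k>0$ and*
$$N\Big|\frac{x_k}{x_{k-1}}-1\Big|\le\frac{3M\beta}A\sum_{j<k}(1-\beta/2)^{k-1-j}|f_j|\le6\chi\beta,\tag{2}$$
$$(1+O(\chi))\Big(\frac\alpha{x_k}\Big)^{N-2}=1-\frac1A\sum_{j<k}(1+O(\chi))f_j.\tag{3}$$

*Proof.* Put $\vartheta_j=x_j/x_{j-1}-1$. Then $\vartheta_0=0$ and
$$\vartheta_{j+1}=\frac{\mu\vartheta_j}{1+\vartheta_j}+\eta Nx_j^{N-2}f_j.$$
The last term has modulus at most $3M\beta|f_j|/(NA)$. If $|\vartheta_j|\le\beta/2$, then $\mu/(1+\vartheta_j)\le1-\beta/2$. Induction gives (2) and positivity.

Next use the shifted sequence $\tilde x_j=x_j+(\mu/\beta)(x_j-x_{j-1})$, as in Ghadimi et al. (2015). It satisfies $\tilde x_0=\alpha$ and $\tilde x_{j+1}-\tilde x_j=\eta Nx_j^{N-1}f_j/\beta$. By (2), each of $\tilde x_j$, $\tilde x_{j+1}$ and $x_{j+1}$ equals $x_j(1+O(\chi/N))$. The mean value theorem gives
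$$(\alpha/\tilde x_{j+1})^{N-2}-(\alpha/\tilde x_j)^{N-2}=-(1+O(\chi))f_j/A.$$
Summing over $j<k$ proves (3). ∎

The second lemma follows a weight after it stops being dormant.

**Lemma 3.** *There are absolute constants $c_1>0$ and $C_1\ge1$ with the following property. Let $s\log(\mathrm e/\beta)\le c_1$ and $0<w\le2\Theta$. Suppose $f_k=w-x_k^N+e_k$ with $|e_k|\le c_1\kappa w$ for $k_0\le k<k_2$, and*
$$x_{k_0}>0,\qquad x_{k_0}^N\le w/2,\qquad(x_{k_0}-x_{k_0-1})^2\le\eta w\,x_{k_0}^N/4.\tag{4}$$
*Then $x_k>0$ and $x_k^N\le3w$ for $k_0\le k\le k_2$. Moreover, put $s_w=N\sqrt\eta\,w^{1-1/N}$, $\rho_w=C_1^{-1}\min\{\beta,s_w^2/\beta\}$ and*
$$k_1=k_0+\Big\lceil C_1\Big(\frac\beta{\eta N^2w\,x_{k_0}^{N-2}}+\frac1\beta\log\frac w{x_{k_0}^N}\Big)\Big\rceil.$$
*There are numbers $Y_k$, $k_1\le k\le k_2$, such that*
$$(x_k^N-w)^2\le Y_k\le w^2/2,\qquad Y_{k+1}\le(1-\rho_w)Y_k+\rho_w(C_1e_k/\kappa)^2\quad(k<k_2).\tag{5}$$

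*Proof.* We have $s_w\le2s$ and $s_w/\beta\le2/\kappa$. Within this proof, write $s$ for $s_w$ and $e$ for $e_k/w$. Put
$$a=x_k/w^{1/N},\qquad q=(x_k-x_{k-1})/(\sqrt\eta\,w),\qquad t=a^N,\qquad m=a^{N-1}.$$
One step of MGD is exactly
$$\tilde q=\mu q+sme,\qquad(a',q')=\Phi_s(a,\tilde q).\tag{6}$$
We work in the region $\mathcal R=\{a>0,\ t\le3,\ |q|\le2\}\subset P_6$.

**Step 1: the Lyapunov function.** Let
$$\rho=\rho(a)=\frac{\beta s^2}{\beta^2+s^2a^{N-2}},\qquad\rho_0=\min\{\beta,s^2/\beta\},\qquad\varphi(a)=\frac{\rho F}s.$$
On $\mathcal R$ we have $a^{N-2}\le3$, and hence
$$\frac{\rho_0}4\le\rho\le\frac{s^2}\beta\le\frac{13\rho}{\kappa^2},\qquad\rho\,a^{N-2}\le\min\{\beta,3\rho_0\},\qquad\varphi^2\le\frac{t(t-1)^2}4.\tag{7}$$
Also $|\rho'|\le N\rho/a$, $|F|\le2a^{N-1}$ and $|F'|\le5Na^{N-2}$. Thus $|\varphi'|\le CN\rho_0/s$.

Let $H=H_s$ if $\beta<s$, and $H=H_0$ otherwise. Define
$$W=H+\iota\,\varphi(a)\,q.$$
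The small absolute constant $\iota>0$ is chosen first, and $c_1$ afterwards. Lemma 1 and (7) give $|W-H_0|\le\frac1{100}(q^2+t(t-1)^2)$ on $\mathcal R$. Consequently
$$0.47\,(q^2+(t-1)^2)\le W\le q^2+(t-1)^2,\qquad\tfrac12-W\le1.04\,t-0.49\,q^2.\tag{8}$$
At time $k_0$, condition (4) says $t\le\frac12$ and $q^2\le t/4$. The same bound on $W-H_0$ then gives $\frac12-W\ge t/2$.

**Step 2: one step stays in $\mathcal R$.** Suppose $(a,q)\in\mathcal R$ and $W<\frac12$. By (8), $t<2.04$, $|q|<1.04$ and $|q|\le C\sqrt t\le Ca$. Since also $m\le Ca$, we have $|q'|\le Ca$. Hence $|a'-a|\le Csa/N$. It follows that $(a,\tilde q)$ and $(a',q')$ lie in $\mathcal R$.

**Step 3: dissipation.** Keep the assumptions of Step 2 and put $\Gamma=s^2m^2e^2/\beta$. By convexity of the square,
$$\tilde q^2\le\mu q^2+\Gamma,\qquad(\tilde q-q)^2\le2\beta^2q^2+2\beta\Gamma.$$
We claim that
$$H(a',q')-H(a,q)\le-\tfrac12\beta q^2+Cs(\beta q^2+\rho_0F^2)+C\Gamma.\tag{9}$$

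If $\beta<s$, then $\rho_0=\beta$, and Lemma 1 gives
$$H(a,\tilde q)-H(a,q)=\tfrac12(\tilde q^2-q^2)+O(s)\,(|q|+|\tilde q|+|F|)\,|\tilde q-q|.\tag{10}$$
By Young's inequality, the last term is at most $Cs(\beta q^2+\beta F^2+\Gamma)$. The hypothesis on the step size gives $C\mathrm e^{-c_0/s}\le s\beta$. So $\Phi_s$ changes $H$ by at most $s\beta(\tilde q^2+F^2)$, and (9) follows.

If $\beta\ge s$, Taylor's formula and $\tilde q=q'+sF$ give
$$H_0(a',q')-H_0(a,\tilde q)\le-\tfrac12s^2F^2+Cs^2q'^2\le Cs^2\tilde q^2\le Cs\beta(q^2+\Gamma).$$
Adding $H_0(a,\tilde q)-H_0(a,q)=\frac12(\tilde q^2-q^2)$ gives (9) again.

For the cross term, the bound on $\varphi'$ and (7) give
$$\begin{aligned}\varphi(a')q'-\varphi(a)q&\le C\rho_0q'^2+\frac{\rho F}s(-\beta q-sF+sme)\\&\le C\rho_0q'^2-\tfrac12\rho F^2+\frac{\rho\beta^2}{s^2}q^2+\rho m^2e^2\\&\le-\tfrac12\rho F^2+C(\beta q^2+s^2\rho_0F^2+\Gamma).\end{aligned}$$
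For $\iota$ and then $c_1$ small enough, this and (9) yield
$$W(a',q')-W(a,q)\le-\tfrac\iota4(\beta q^2+\rho F^2)+C\Gamma.$$
Now $F^2=m^2(t-1)^2$. By (7), $\beta\ge\rho m^2/3$ and $\Gamma\le13\rho m^2e^2/\kappa^2$. With (8), we obtain
$$W_{k+1}\le W_k-\gamma_k\big(W_k-Ce^2/\kappa^2\big),\qquad\gamma_k=\tfrac\iota{12}\rho m^2\in(0,1].\tag{11}$$
Take $c_1$ so small that $Ce^2/\kappa^2\le\frac1{16}$. Then $W_{k+1}\le\max\{W_k,\frac1{16}\}<\frac12$. By induction the trajectory stays in $\mathcal R$, which is the first assertion.

**Step 4: time to reach the minimum.** Let $D_k=\frac12-W_k$, so that $t_k\ge D_k/2$ by (8). While $W_k>\frac18$, inequality (11) gives $D_{k+1}\ge D_k+\gamma_k/16$. Moreover,
$$\frac1{\gamma_k}=\frac{12}\iota\Big(\frac\beta{s^2t_k^{2-2/N}}+\frac1{\beta t_k}\Big).$$
So the number of such steps with $D_k\in[D,2D)$ is at most $C(\beta s^{-2}D^{-(1-2/N)}+1/\beta)$.

Sum this over $D=2^iD_{k_0}<\frac38$, using $D_{k_0}\ge t_{k_0}/2$ and $1-2/N\ge\frac13$. The total is at most $k_1-k_0$ if $C_1$ is large. Thus $W_k\le\frac18$ for $k\ge k_1$.

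For these $k$, (8) gives $t_k\in[0.48,1.52]$, so $\gamma_k$ lies between two absolute multiples of $\rho_0$. Then $Y_k=4w^2W_k$ satisfies (5), after enlarging $C_1$. ∎

## C The Proof of Theorem 1 and Corollary 1

The constant $c$ is chosen last, so every $O(c)$ term can be made as small as needed. Changing the sign of a column of $X$ exchanges $u_i$ and $v_i$. We may therefore assume $w_i:=\hat\theta_i\ge0$ on $S$. Call the weights $u_i$, $i\in S$, *leading*, and all other weights *idle*.

**Parameters.** Put
$$M=100C_1/\omega,\qquad\Lambda=2C_1/\kappa,\qquad\epsilon_0=M^3(1+p\sigma)\alpha^N.$$
A dormant weight has $x^N\le M^3\alpha^N$. By (1), $w_i\le2\Theta$ and $\nu\le2\Theta$. The definitions give $\beta A\ge\kappa^2Q\Theta$ and $\beta w/(s_w^2A)\le(\alpha^N/w)^{1-2/N}$. Hence (C2) and (C3) imply $L\ge1$, $\Lambda\delta\le\frac12$, and
$$\epsilon_0=O(c)\,\omega\kappa\epsilon,\qquad\frac\Theta{\beta A}\le\frac{c\,\omega^2}L,\qquad\frac L{\rho_w}=O(c)\frac{\omega^2A}w\quad(\epsilon/2\le w\le2\Theta).\tag{12}$$

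Let $\Delta_{k,i}=w_i-u_{k,i}^N$ for $i\in S$. Let $E$ be the matrix with entries $|G_{ij}|\mathbf 1_{i\ne j}$, for $1\le i\le p$ and $j\in S$, and let $E_S$ be its block of rows in $S$. We have $g_k=r+G(\hat\theta-\theta_k)$. So whenever all idle weights are dormant,
$$g_{k,i}=\begin{cases}\Delta_{k,i}+e_{k,i},&i\in S,\\ r_i+e_{k,i},&i\notin S,\end{cases}\qquad|e_{k,i}|\le(E|\Delta_k|)_i+\epsilon_0.\tag{13}$$

**An error envelope.** Define
$$b_i(k)=\frac{18w_i}{(1+kw_i/A)^2},\qquad B(k)=\sum_{l\ge0}(\Lambda E_S)^l\big(b(k)+\Lambda\epsilon_0\mathbf 1\big),\qquad\bar e(k)=EB(k)+\epsilon_0\mathbf 1.$$
The matrix series has row sums at most $2$, and $B_i=b_i+\Lambda\bar e_i$ on $S$.

Each $b_i$ satisfies $b_i(k)\le\min\{36\Theta,4.5A/k\}$ and $b_i(k+1)\ge(\frac k{k+1})^2b_i(k)$. It also satisfies $\sum_kb_i(k)\le36A$ regardless of the size of $w_i$, which is why $d$ does not appear in the theorem. Since $K\le A/\epsilon$, it follows that for $k\le K$,
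$$\bar e_i(k)=O(c)\,\kappa\min\{\Theta,A/k\},\qquad\sum_{j\le K}\bar e_i(j)=O(c)\min\{\omega,\kappa\}A,\tag{14}$$
$$\bar e_i(k+1)^2\ge(1-4/k)\,\bar e_i(k)^2\qquad(k\ge1).\tag{15}$$

**The induction.** We prove the following statement for all $k\le K$.

> $(I_k)$: At time $k$, all idle weights are dormant, all leading weights are positive, and $|\Delta_{k,i}|\le B_i(k)$ for $i\in S$.

It holds for $k=0$. Assume $(I_j)$ for all $j<k$. By (13), $|e_{j,i}|\le\bar e_i(j)$ and $|g_{j,i}|\le C\Theta$ for $j<k$. By (12), Lemma 2 applies with $\chi=O(c)\omega$ to any weight, up to the first time it is not dormant. In Steps 1 and 2, fix $i\in S$ and drop it from the notation.

**Step 1: a leading weight while dormant.** Let $k_0$ be the first time up to $k$ at which $u$ is not dormant, with $k_0=\infty$ if there is none. For $j<\min\{k_0,k\}$ we have $|g_j-w|\le2\bar e(j)$. By Lemma 2 and (14), every $l\le\min\{k_0,k\}$ satisfies $u_l>0$ and
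$$(1+O(c)\omega)(\alpha/u_l)^{N-2}=1-(1+O(c)\omega)\,lw/A+O(c)\omega.\tag{16}$$
The left side is positive, so $lw\le(1+\omega/4)A$.

If $k_0=\infty$, then $kw\le2A$, and $|\Delta_k|\le w+\epsilon_0\le B(k)$ as required. Otherwise the left side of (16) is at most $2/M\le\omega/4$ at $l=k_0$. Hence
$$(1-\omega/2)A/w\le k_0\le(1+\omega/4)A/w.\tag{17}$$

**Step 2: a leading weight after time $k_0\le k$.** By (17) and $k_0\le A/\epsilon$, we have $w\ge3\epsilon/4$. By (14), $\bar e(j)=O(c)\kappa w$ for $k_0/2\le j\le k$.

We check (4). From (2), $u_{k_0}^N\le2\epsilon_0\le w/2$. Splitting the sum in (2) at $k_0/2$ and using (12) and (17), we get
$$N\Big|\frac{u_{k_0}}{u_{k_0-1}}-1\Big|\le\frac{CM}A\Big(w+\frac\Theta{\beta k_0}\Big)\le\frac{CMw}A.$$
Since $u_{k_0-1}<u_{k_0}$ and $u_{k_0}^{N-2}>M\alpha^{N-2}$,
$$\frac{(u_{k_0}-u_{k_0-1})^2}{\eta w\,u_{k_0}^N}\le\frac{CMw}{A^2\eta N^2\alpha^{N-2}}\le\frac{CMw}{\beta A}=O(c).$$
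So Lemma 3 applies with $k_2=k$, and $u_k>0$. By (12),
$$k_1-k_0\le1+\frac{C_1A}{Mw}+\frac{2C_1L}\beta\le\frac{\omega A}{50w},\qquad k_1\le(1+\omega/2)\frac Aw.\tag{18}$$

For $k_0\le l\le\min\{k_1,k\}$, Lemma 3 gives $|\Delta_l|\le2w\le b(l)$. For $k_1\le l\le k$, we claim
$$Y_l\le w^2(1-\rho_w)^{l-k_1}+\Lambda^2\bar e(l)^2.$$
This holds at $l=k_1$. One application of (5) turns its second term into at most $(1-\frac34\rho_w)\Lambda^2\bar e(l)^2$. By (12) and (17), $4/l\le\frac34\rho_w$, so (15) proves the claim. Hence
$$|\Delta_l|\le w\,\mathrm e^{-\rho_w(l-k_1)/2}+\Lambda\bar e(l).\tag{19}$$
Put $\tau=(l-k_1)w/A$. We have $\rho_w\ge4w/A$ and $1+lw/A\le3+\tau\le3\mathrm e^\tau$. So the first term in (19) is at most $w\mathrm e^{-2\tau}\le b(l)$. In all cases $|\Delta_k|\le B(k)$.

**Step 3: the idle weights.** For $i\notin S$,
$$\sum_{j<k}|g_{j,i}|\le k\nu+O(c)\omega A\le(1-\omega+O(c)\omega)A.$$
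By Lemma 2, both weights of coordinate $i$ are positive and satisfy $x_k^{N-2}\le(4/\omega)\alpha^{N-2}$.

For $i\in S$, the force on $v_i$ is $-g_{j,i}$. We bound its positive part separately before $k_0$, between $k_0$ and $k_1$, and after $k_1$. By (12), (14), (18) and (19),
$$\sum_{j<k}(-g_{j,i})_+\le2w_i(k_1-k_0)+\frac{Cw_i}{\rho_{w_i}}+(\Lambda+2)\sum_{j<k}\bar e_i(j)\le\frac A4.$$
The first two terms are absent if $k_0=\infty$. By Lemma 2, $v_{k,i}>0$ and $v_{k,i}^{N-2}\le2\alpha^{N-2}$. This proves $(I_k)$.

**Parts (a) and (b).** For $i\notin S$, part (a) follows from Step 3 and $N/(N-2)\le3$. If $i\in S$ and $kw_i\le(1-\omega)A$, then (17) shows that $u_i$ is still dormant, and (16) gives $u_{k,i}^{N-2}\le(4/\omega)\alpha^{N-2}$. This proves (a).

For (b), the error is at most $B_i(k)+\epsilon_0\le(4.5+O(c))A/k$ on $S$. Off $S$ it is at most $\epsilon_0\le A/k$.

**Part (c).** Here $\hat\theta_{\min}\ge A/K\ge\epsilon$. By Step 1 and (18), every leading weight has $k_1\le k_*:=\lfloor(1+\omega/2)A/\hat\theta_{\min}\rfloor$.

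For $k_*\le l\le k$, put $\bar Y_l=\max_iY_{l,i}$. By (13), $|e_{l,i}|\le\delta\bar Y_l^{1/2}+\epsilon_0$. Thus $(C_1e_{l,i}/\kappa)^2\le\frac12(\bar Y_l+\Lambda^2\epsilon_0^2)$. Since $\rho_w$ is nondecreasing in $w$, (5) gives
$$(\bar Y_{l+1}-\Lambda^2\epsilon_0^2)_+\le\big(1-\tfrac12\rho_{\hat\theta_{\min}}\big)(\bar Y_l-\Lambda^2\epsilon_0^2)_+.$$
We have $k-k_*\ge\omega A/(2\hat\theta_{\min})$. By (12),
$$\bar Y_k\le\Lambda^2\epsilon_0^2+2\Theta^2\mathrm e^{-3L}\le\Lambda^2\epsilon_0^2+\alpha^{2N}.$$
Therefore $\|\theta_k-\hat\theta\|_\infty\le(\Lambda+1)\epsilon_0+\alpha^N\le\epsilon$. ∎

**Proof of Corollary 1.** By (1), $\zeta\ge\max\{\nu,\epsilon\}$ and $\|\hat\theta-\theta^*\|_\infty\le\zeta$. The first and third cases follow from parts (b) and (a). In the second case $\hat\theta_{\min}\ge\frac45\theta^*_{\min}$, so part (c) applies, and (1) gives the bound. ∎

## D The Proof of Theorem 2

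The first two assertions follow from parts (a) and (c) of Theorem 1. Note that $K=\lfloor(1-\omega)A/\nu\rfloor$ lies in the interval of the second assertion.

Suppose the third assertion is false. Then $\|\theta_j-\hat\theta\|_\infty\le\epsilon$ for $K\le j\le\bar k:=\lfloor(1+\omega)A/\nu\rfloor$. Choose $i\notin S$ with $|r_i|=\nu$, and assume by symmetry that $r_i=\nu$.

For $j\le K$ we have $|g_{j,i}-\nu|\le\bar e_i(j)$. For $K<j\le\bar k$ we have $|g_{j,i}-\nu|\le(1+p\sigma)\epsilon\le c\,\omega\kappa\nu$. Redefine $\bar e_i(j)$ to be this last bound for $j>K$. Then (14) holds for this $i$ up to time $\bar k$.

By Lemma 2, $v_i$ stays dormant up to $\bar k$. Step 1 of Appendix C, with $w=\nu$, shows that $u_i$ stops being dormant at a time $k_0$ satisfying (17). In particular $k_0>K$.

For $k_0\le j\le\bar k$, our supposition gives $|u_{j,i}^N|\le\epsilon+\epsilon_0\le2\epsilon$. The force on $u_i$ is therefore $\nu-u_{j,i}^N+O(c)\kappa\nu$. The verifications of (4) and (18) in Step 2 use only (12), (14) and (17), so they apply here.

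By Lemma 3, at time $k_1\le\bar k$ we have $u_{k_1,i}^N\ge(1-2^{-1/2})\nu>2\epsilon$. This is a contradiction. ∎

## E The Proof of Theorem 3

**(a)** Take $C_2=2/c$. Then $\kappa=C_2\max\{\delta,\sqrt{L/Q}\}$, so (C2) and the inequality $L\le c\,\omega^2\kappa^2Q$ hold. The rest of (C3) holds for small $\alpha$, because $\kappa\ge Q^{-1/2}$ and $\alpha^N\sqrt Q\to0$.

Since $\beta\ge s/\sqrt Q$ and $\log Q\le L$,
$$s\log(\mathrm e/\beta)\le\frac{c_2}L\Big(1+\frac L2+\log\frac L{c_2}\Big)\le c$$
for small $c_2$. So (C1) holds. Finally,
$$A\le3\kappa Q\Theta/s\lesssim\Theta L(\delta Q+\sqrt{LQ}).$$
In Corollary 1, take $k=\lceil2A/\theta^*_{\min}\rceil$ if $\theta^*_{\min}\ge5\zeta$, and $k=\lceil A/(4\zeta)\rceil$ otherwise. Both are at most $A/(2\zeta)$, because $A/\zeta$ is large by (12).

**(b)** Suppose all weights lie within $\alpha/N$ of $\alpha$ before time $k$. Then $\|\theta_j\|_\infty\le\mathrm e\alpha^N$ and $\|g_j\|_\infty\le5\Theta$ for $j<k$. Unrolling (MGD) gives $|x_j-x_{j-1}|\le5\mathrm e\,\eta N\alpha^{N-1}\Theta\min\{j,1/\beta\}$ for $j\le k$. Since $\eta N^2\alpha^{N-2}\Theta=s^2/Q$,
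$$|x_k-\alpha|\le\frac\alpha N\cdot\frac{5\mathrm e\,s^2}Q\min\{k^2,k/\beta\}\le\frac\alpha N$$
in the stated range of $k$. Induction completes the proof. ∎

## F The Proof of Theorem 4

In this section constants may depend on $N$. If $k\le2A$, take $G=I$ and $\theta^*=\frac14\mathbf 1$. Theorem 1(a) gives $\|\theta_k\|_\infty\le512\alpha^N\le\frac1{20}$, which suffices. From now on assume $k>2A$.

**The family of problems.** Put $\lambda=\delta_0/3$, and let $\lambda'\in[0,\lambda]$ and $b\in[\frac12,1]$. Form two groups of $\lfloor\pi/2\rfloor$ coordinates. Let $G$ have unit diagonal, entries $\lambda'/\lfloor\pi/2\rfloor$ between the groups, and zeros elsewhere. Put $X=\sqrt\pi\,G^{1/2}$.

Choose $\theta^*$ so that $G\theta^*$ equals $b$ on the second group and $1$ elsewhere. Then $\pi\sigma\le\delta_0$ and all $\theta_i^*\in[\frac14,2]$. Coordinates in the same group evolve identically. Indexing the groups by $1$ and $2$, the forces are
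$$g_1=1-\theta_1-\lambda'\theta_2,\qquad g_2=b-\theta_2-\lambda'\theta_1.$$

**Lemma 4.** *If $c_N$ is small enough and $\lambda'=\lambda$, there are $b\in[\frac12,1]$ and $j\le2A$ with $u_{j,1}\le0$.*

**Lemma 4 implies the theorem.** Fix this $b$. For $\lambda'=0$, Theorem 1 gives $u_{j,1}>0$ for all $j\le k$. The iterates are continuous in $\lambda'$, so for some $\lambda'$ we have $\min_{j\le k}u_{j,1}=0$.

At the first $j$ with $u_{j,1}=0$, (MGD) gives $u_{j+1,1}=-\mu u_{j-1,1}$. This is negative, since $\beta<s<1$ implies $\mu>0$. Hence $j=k$. As $N$ is even, $\theta_{k,1}=-v_{k,1}^N\le0$, and the error is at least $\frac14$. ∎

*Proof of Lemma 4.* We compute the energy exchanged along the unperturbed orbits, following the idea of Melnikov (1963).

Suppose the lemma fails along a sequence of admissible parameters with $c_N\to0$. All limits refer to this sequence. Write $s=N\sqrt\eta$, which differs from the earlier $s$ by a factor of at most $2$. The hypotheses give
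$$\lambda\to0,\qquad s\log(\mathrm e/\beta)\to0,\qquad\beta/s=o(\lambda),\qquad\alpha^N=o(\lambda),\qquad\beta A\to\infty.$$

We follow the trajectory up to a time $T$ before which both forces are positive. We then follow it for $O(\lambda^{-2/3}/s)=o(A)$ further steps, during which the forces are bounded. At each step, Lemma 2 with $M=4$ shows inductively that $v_1,v_2=O(\alpha)$. Thus, throughout,
$$g_1=1-u_1^N-\lambda u_2^N+o(\lambda),\qquad g_2=b-u_2^N-\lambda u_1^N+o(\lambda).\tag{20}$$

**Step 1: choosing $b$.** Interpolate the iterates linearly. Let $T$ be the first time at which $\max\{u_1,u_2\}=\ell:=4^{-1/N}$. At integer times up to $T$ both forces are at least $\frac15$, so both weights increase strictly on $[0,\lfloor T\rfloor+1]$.

We claim that $A/2\le T\le3A/2$ eventually, uniformly in $b$. The lower bound follows from Lemma 2.

For the upper bound, fix a large $M$. By Lemma 2, $u_1$ stops being dormant by time $(1+o(1))A$, unless $T$ comes first. Once $u_1\ge x$, its $l$th subsequent increment before $T$ is at least $\eta x^{N-1}\min\{l,1/\beta\}/C$. So it reaches $2x$ within
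$$C\big(\beta/(\eta x^{N-2})+(\eta x^{N-2})^{-1/2}\big)$$
steps, unless $T$ comes first. Summing over dyadic levels starting from $x^{N-2}=M\alpha^{N-2}$ gives $CA/M+C\sqrt{A/\beta}=CA/M+o(A)$. This proves the claim.

By strict monotonicity, $T$ and $u_1(T)-u_2(T)$ are continuous in $b$. For $b=1$ the difference is $0$. For $b=\frac12$, Lemma 2 keeps $u_2=O(\alpha)$ until time $T$, so the difference is $\ell-o(1)$. We may therefore choose $b$ with
$$u_1(T)=\ell,\qquad u_2(T)=\ell/2.$$
Pass to a subsequence along which $b\to b_\infty$.

**Step 2: energy increments.** Use the variables $(a,q,m)$ of Lemma 3, with $w=1$ for $u_1$ and $w=b$ for $u_2$. Put $\mathcal E_i=H_{s_w}(a_i,q_i)-\frac12$. Initially $\mathcal E_i=O(\alpha^N)=o(\lambda)$.

Suppose both states lie in $P_3$. Then $|F|\le C|m|$, and (6) holds with $e=O(\lambda)$. By (10) and Lemma 1, one step changes the energy by $s_wmqe+O(\beta+s^2\lambda)(q^2+m^2)$. With (20), the increments satisfy
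$$|\Delta\mathcal E_i|\le C\lambda s\,(q_i^2+m_i^2),\qquad\Delta\mathcal E_1=-\lambda s\,m_1q_1u_2^N+o(\lambda)\,s\,(q_1^2+m_1^2).\tag{21}$$

Consider a stretch of steps on which both states lie in $P_3$, $q_i$ has constant sign, $0<a_i\le x\le1$, and $g_i\ge\frac15$. Monotonicity gives $\sum_js|q_{j,i}|\le C(x+s)$. The recursion gives $\sum_jsm_{j,i}\le C\sum_j(q_{j+1,i}-\mu q_{j,i})\le C$. Since $m_i\le x$, (21) yields
$$\sum|\Delta\mathcal E_i|\le C\lambda(x+s)\quad\text{over the stretch.}\tag{22}$$

Before $T$, for either weight, $q_{j+1}^2-q_j^2\le2q_{j+1}(q_{j+1}-q_j)\le3(a_{j+1}^N-a_j^N)$. So $q^2\le3a^N\le\frac32$, and both states lie in $P_3$. By (22), both energies are $o(1)$ at time $\lfloor T\rfloor$.

**Step 3: the limiting orbits.** Use the time variable $\tau=s(j-T)$, and note that $sT\to\infty$. The recursion is a consistent one-step scheme, with step $s\to0$, for
$$NU_1''=U_1^{N-1}(1-U_1^N),\qquad NU_2''=U_2^{N-1}(b_\infty-U_2^N).$$
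Positions and rescaled velocities converge locally uniformly on $\mathbb R$ to solutions of these equations. For $\tau\ge0$ this follows from Gronwall's inequality. For $\tau\le0$ it follows from the bounds in Step 2, the Arzelà–Ascoli theorem and uniqueness.

The limits have $U_1(0)=\ell$, $U_2(0)=\ell/2$, positive initial velocities, and the same energy as the rest point $0$. So each $U_i$ is positive, tends to $0$ at $\pm\infty$, and is symmetric and strictly unimodal about a time $\tau_i>0$. The rescaled orbits satisfy $a^N\le2$ and $|q|\le1$, so they lie in the interior of $P_3$.

By scaling, $U_2(\tau)=b_\infty^{1/N}U_1(b_\infty^{1-1/N}\tau+\tau_0)$. Here $\tau_0<0$, because $U_1$ is increasing at $\tau_0$ and $U_1(\tau_0)=\ell/(2b_\infty^{1/N})<\ell$. Hence $\tau_2>\tau_1$, and
$$I:=-\int_{\mathbb R}U_2^N\,(U_1^N)'\,d\tau=\int_0^\infty\big[U_2^N(\tau_1+\tau)-U_2^N(\tau_1-\tau)\big]\,\big|(U_1^N)'(\tau_1+\tau)\big|\,d\tau>0.$$

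Fix $R>\tau_1$ and put $x=2\max\{U_1(-R),U_1(R)\}$. Choose $R$ so large that $x\le\ell$, the first integral restricted to $[-R,R]$ contributes at least $3I/4$, and the bound in (22) is eventually at most $\lambda I/8$.

Apply (22) before $\tau=-R$. On $[-R,R]$, sum (21) as a Riemann sum, noting that $m_1q_1\to(U_1^N)'$. At the first step with $\tau\ge R$, we obtain
$$\mathcal E_1\ge\lambda I/2,\qquad q_1<0,\qquad0<a_1\le x,\qquad\mathcal E_1,\mathcal E_2=o(1).$$

**Step 4: crossing zero.** Continue for at most $\lambda^{-2/3}/s$ steps, as long as $u_1>0$. We show by induction that both states stay in $P_3$ and that $q_1<0$.

By (21), both energies change by $O(\lambda^{1/3})$ in total, so they remain $o(1)$. One step from $P_3$ lands in $P_4$, and real points of $P_4$ with $H_{s_w}\le1$ lie in $P_3$. So both states stay in $P_3$.

Since $u_1$ has been decreasing, (22) gives $\mathcal E_1\ge\lambda I/4$. For $a_1^N\le\frac14$, Lemma 1 gives $\mathcal E_1\le q_1^2-a_1^N/2$. Hence
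$$q_1^2\ge\lambda I/4+a_1^N/2.$$
The next velocity is $\mu q_1+O(sa_1^{N-1})$, which is therefore still negative. This completes the induction.

Thus $u_1$ decreases by at least $s\sqrt{\lambda I}/(2N)$ per step. It becomes nonpositive within $O(\lambda^{-1/2}/s)$ steps, which is fewer than $\lambda^{-2/3}/s$. This happens by time $T+o(A)\le2A$, contradicting the choice of the sequence. ∎

## G Limitations

The results concern diagonal networks with tied layers and constant $\eta$ and $\mu$. Like the earlier incoherence results, they need a sample size at least quadratic in $\pi$ on random designs. The iteration bounds are optimal in $\alpha$ in the regime of Remark 3; we do not claim optimality in $d$ or in the logarithmic factors. Theorem 4 is proved only for even $N$, and it does not rule out stopping times chosen from the data. We report no experiments.
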